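# A Short Proof of Community Recovery in the Geometric Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra, Mazumdar, Pal and Saha gave necessary and sufficient conditions for exact recovery in the geometric block model on the circle, using triangle counts and a connectivity theorem for random annulus graphs. We give short, self-contained proofs of both their recovery theorem and their connectivity theorem. In place of triangle counting we use two coloring rules, one for induced four-cycles and one for induced paths. The rules involve no parameters and never make a mistake. A single union bound over empty regions shows that they reach every vertex. The resulting range of recovery is larger than the original one.

## 1 Introduction

In many networks, whether two nodes are linked depends both on their communities and on how close they are in some latent space. The *geometric block model* (GBM) of Galhotra et al. (2018) describes this by planting two clusters in a random geometric graph (Gilbert, 1961). Vertices are random points on a circle of unit length. A pair is joined if its distance is at most $a\log n/n$ within a cluster, or at most $b\log n/n$ across clusters. The task is to find the clusters from the graph alone.

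The main theorem of Galhotra et al. (2023) says that this task is impossible when $a<1$ or $a-b<1/2$, and efficiently solvable in an implicitly defined part of the region $a\ge 2b$. Their algorithm deletes edges according to their triangle counts. Its analysis needs the distribution of these counts, large deviation bounds for them, and a connectivity theorem for the surviving edges. The connectivity theorem in turn needs a case analysis over many small intervals and a second moment argument for a special chain of vertices.

Later work refines this approach. Chien et al. (2020) improve the analysis of triangle counting. Yu and Su (2026) improve it further with joint Chernoff bounds, and also add edges between nonadjacent vertices whose common neighbors are numerous and form a clique. For large $b$ their condition is $a>b+\Theta(\sqrt b)$.

Our proof uses no subgraph counts. Labels are deduced with certainty from four-cycles and paths, so it only remains to show that the deductions do not stop early. At the first vertex they miss there would be a large empty region, and a union bound excludes such regions. The same reasoning proves the connectivity theorem.

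Several ingredients come from earlier work, and the closest is that of Yu and Su (2026).

- The clique property in Lemma 7(i) is their Proposition 4(i). They use a clique as statistical evidence that two vertices share a cluster, and must bound the chance of a false inference. We use the contrapositive, which has no error. Starting a connectivity argument from a fixed, well-populated arc also appears in their Lemma 7.
- The two-hop step in Section 3.1, the second moment calculation in Section 3.2, and the reduction of impossibility to disconnectedness follow ideas of Galhotra et al. (2023).
- Spreading labels from a seed is standard in models where the locations are observed (Abbe et al., 2021; Gaudio et al., 2024; Hoeneveld et al., 2026). Union bounds over small cells are standard for geometric graphs (Penrose, 2003).

No result from these works is assumed below.

## 2 Description of Our Results

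We measure length in units of $\log n/n$. The vertices $v\in V$, with $|V|=n$, then have independent uniform locations $X_v$ on a circle of length $L=n/\log n$. We write $d$ for distance along the circle and $|A|$ for the length of a set $A$, and we identify a vertex with its location when convenient. The constants $a>b\ge0$ are fixed, and $n$ is large enough that $L>10a$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

### 2.1 Random annulus graphs

The *random annulus graph* $\mathrm{RAG}(a,b)$ joins $u$ and $v$ when $b\le d(u,v)\le a$.

**Theorem 1 (Connectivity threshold).** *If $a>1$ and $a-b>1/2$, then $\mathrm{RAG}(a,b)$ is connected w.h.p. If $a<1$ or $a-b<1/2$, it is disconnected w.h.p.*

### 2.2 The geometric block model

Let $V=V_1\sqcup V_2$ be a uniformly random partition into two clusters of size $n/2$, independent of the locations. The graph $G=\mathrm{GBM}(a,b)$ joins two vertices of the same cluster when their distance is at most $a$. It joins two vertices of different clusters when their distance is at most $b$. Here $b>0$.

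**Theorem 2 (Recovery).**

1. *If $a\ge 2b$ and $a>2$, then w.h.p. Algorithm 1 below returns $\{V_1,V_2\}$, in $O(n\log^3 n)$ steps.*
2. *If $a<1$ or $a-b<1/2$, then every algorithm fails w.h.p., even if it is also given the locations.*

**Theorem 2 contains the recovery theorem of Galhotra et al. (2023).** Part 2 is their impossibility statement. To state their positive result, put $h(x,y)=x\log(x/y)+y-x$ and

$$
\begin{aligned}
f_1&=\inf\{f>0: h(2b+f,2b)>1\},\qquad f_2=\inf\{f>0: h(2b-f,2b)>1\},\\
\theta_1&=\sup\{\theta: 0\le\theta\le 2a-4b-2f_1,\ h(4b+2f_1,\,2a-\theta)>2\},\\
\theta_2&=\inf\{\theta: \max(2b,\,2a-4b+2f_2)\le\theta\le a,\ h(4b-2f_2,\,2a-\theta)>2\}.
\end{aligned}
$$

They assert that an efficient algorithm exists when $a\ge2b$ and either $a-\theta_2+\theta_1>2$ or $a>\max(1+\theta_2,2)$.

Both alternatives force $a>2$. The second says so explicitly. For the first, use $\theta_1\le 2a-4b\le\theta_2$. The conclusion persists if an undefined $\theta_1$ is read as $0$, or an undefined $\theta_2$ as $a$. In the latter case $\theta_1>2$, and $2a-\theta_1\ge2$ because $h(x,y)\le y$ for $0<x\le y$.

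The same method also reaches beyond $a\ge2b$. The next statement is not needed for Theorem 2.

**Proposition 3.** *Algorithm 1 also returns $\{V_1,V_2\}$ w.h.p. if $a<2b$ and $a-b>2$.*

Thus $a>b+2$ always suffices, while $a\ge b+1/2$ is necessary. The table compares the sufficient bounds on $a$.

| $b$ | 0.01 | 1 | 2 | 3 | 5 | 7 |
|---|---|---|---|---|---|---|
| Galhotra et al. (2023) | 3.18 | 8.96 | 12.63 | 15.9 | 21.93 | 27.57 |
| Algorithm 1 | 2 | 2 | 4 | 5 | 7 | 9 |

### 2.3 Clustering algorithm

Our algorithm first colors opposite corners of induced four-cycles differently, and then extends the coloring along induced paths. It does not need to know $a$ or $b$. We do not reanalyze triangle counting, and we do not treat higher-dimensional spheres.

Section 3 proves Theorem 1. Section 4 proves Theorem 2 and Proposition 3.

## 3 Connectivity of Random Annulus Graphs

### 3.1 Sufficient condition for connectivity

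We begin with two lemmas that serve both models. In the annulus graph, let $V_1\sqcup V_2$ be any fixed split of $V$ into sets of size at least $\lfloor n/2\rfloor$. In the block model, condition on the clusters.

Fix a vertex $s$ and take its location as the origin, so that the other locations are independent and uniform in $[0,L)$. Fix a constant $0<\varepsilon<(a-b)/10$, and put

$$m=\frac{a+b}{2},\qquad Z_i=\{x:\text{ no vertex of }V_i\text{ is within distance }\varepsilon\text{ of }x\}.$$

**Lemma 4 (Empty regions are small).** *W.h.p. both of the following hold.*

- **(A)** *$Z_1\cup Z_2$ does not meet $[0,3a]$.*
- **(B)** *$|Z_1\cap J|+|Z_2\cap J|\le 2+\varepsilon$ for every arc $J$ of length $2a$.*

*Proof.* Cut the circle into equal cells of length between $\varepsilon/2$ and $\varepsilon$. Every point of $Z_i$ lies in a cell with no vertex of $V_i$. Let $A_1,A_2$ be fixed unions of cells. The probability that $A_1$ has no vertex of $V_1$ and $A_2$ has no vertex of $V_2$ is at most

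$$\prod_{i=1,2}\Big(1-\frac{|A_i|}{L}\Big)^{n/2-2}\le n^{-(1/2-2/n)(|A_1|+|A_2|)}.$$

Only $O(1)$ cells meet $[0,3a]$. Each is missed by $V_i$ with probability at most $n^{-\varepsilon/4+o(1)}$, which gives (A).

If (B) fails, the event above occurs for some $A_1,A_2$ that have total length more than $2+\varepsilon$ and lie in one run of $O(1)$ consecutive cells. There are $O(n)$ such pairs, and each has probability at most $n^{-1-\varepsilon/2+o(1)}$. ∎

Given (A) and (B), the proofs of connectivity and of correct recovery are deterministic.

**Lemma 5 (The initial arc).** *Assume (A). Let $F$ be a graph on $V$ that joins $u\in V_1$ to $v\in V_2$ whenever both lie in $[0,3a]$ and $|d(u,v)-m|\le3\varepsilon$. Then the component of $s$ in $F$ contains every vertex in $[0,2a]$.*

*Proof.* Let $x<x'$ be consecutive vertices of $V_i$ in $[0,2a]$. Their midpoint is not in $Z_i$, so $x'-x\le2\varepsilon$. By (A), the other set has a vertex within $\varepsilon$ of $x+m$, and $F$ joins it to both $x$ and $x'$. So for each $i$, the vertices of $V_i$ in $[0,2a]$ lie in one component. These two components coincide, because $s$ is joined to a vertex of the other set within $\varepsilon$ of $m$. ∎

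*Proof of the sufficient condition in Theorem 1.* Let $\kappa=\min\{a,\,2(a-b)\}>1$. Take $\varepsilon$ small enough that $2(\kappa-6\varepsilon)>2+\varepsilon$, and assume (A) and (B). By Lemma 5, the component $C$ of $s$ contains every vertex in $[0,2a]$.

Suppose $C\ne V$, and let $w\notin C$ have the smallest location $x\in(2a,L)$. Let $y$ be the least number in $(b,a]$ such that there is a vertex at $x+y$, with $y=a$ if there is none. The following open arcs contain no vertex.

- The arc $(x+b,\,x+y)$, by the choice of $y$.
- The arc $(x-a,\,x-b)$. A vertex here would belong to $C$ and be adjacent to $w$.
- The arc $(x-a+y,\,x)$. This arc is void if $y=a$. Otherwise a vertex here would belong to $C$ and be adjacent to the vertex at $x+y$, which is adjacent to $w$.

If $a-y\le b$, the three arcs are disjoint and their total length is

$$(y-b)+(a-b)+(a-y)=2(a-b).$$

Otherwise the last two cover $(x-a,x)$. In both cases their union has length at least $\kappa$ and lies in $[x-a,x+a]$. Apart from a set of length at most $6\varepsilon$ near the endpoints, the union lies in both $Z_1$ and $Z_2$. This contradicts (B). ∎

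### 3.2 Necessary condition for connectivity

The following lemma completes the proof of Theorem 1.

**Lemma 6.** *If $a<1$ or $a-b<1/2$, there is $c>0$ such that $\mathrm{RAG}(a,b)$ has at least $n^c$ components w.h.p.*

*Proof.* Take $S=(0,a]$ if $a<1$, and $S=[-a,-b]\cup[b,a]$ otherwise. Then $|S|<1$. Let $Y$ count the vertices $u$ for which $X_u+S$ contains no other vertex. In the first case these vertices start $Y$ gaps longer than $a$, which no edge crosses. In the second case they are isolated. Either way there are at least $Y$ components.

With $p=|S|/L$ we have $\mu:=\mathbb E Y=n(1-p)^{n-1}=n^{1-|S|+o(1)}$. Two vertices are within distance $2a$ with probability $4a/L$, and otherwise their translates of $S$ are disjoint. Since $1-2p\le(1-p)^2$,

$$\mathbb E Y^2\le\mu+n^2(1-2p)^{n-2}+n^2\,\frac{4a}{L}\,(1-p)^{n-2}\le(1+o(1))\mu^2+O(\mu\log n).$$

Hence $\operatorname{Var}Y=o(\mu^2)$, and Chebyshev's inequality gives $Y\ge\mu/2$ w.h.p. ∎

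## 4 The Geometric Block Model in One Dimension

### 4.1 Impossibility of recovery

*Proof of Theorem 2, part 2.* Fix the locations and any randomness used by the algorithm. Let $K$ be the number of components of $\mathrm{RAG}(a,b)$ on these locations. Each of the $2^n$ labelings $V\to\{1,2\}$ determines a graph $G$.

The labels affect only pairs at distance in $(b,a]$, and each such pair lies within one of the $K$ components. Exchanging the two labels throughout a component therefore leaves $G$ unchanged. So at most $2^{n-K}$ different graphs arise.

On each graph, the algorithm's answer is right for at most two labelings. The true labeling is uniform among $\binom n{n/2}\ge2^n/(n+1)$ possibilities. The probability of success is therefore at most $2(n+1)2^{-K}$. By Lemma 6 this is $o(1)$, except on a set of locations of probability $o(1)$. ∎

### 4.2 A recovery algorithm

> **Algorithm 1.** Input: the graph $G$.
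>
> 1. Form a graph $H$ on $V$ by joining the opposite corners of every induced four-cycle of $G$.
> 2. Pick a vertex $s$, independently of $G$. Properly two-color its component in $H$.
> 3. While $G$ has an induced path $q-u-w$ in which $q$ and $u$ have different colors and $w$ is uncolored, give $w$ the color of $u$.
> 4. Return the two color classes.

Let $\Delta$ be the maximum degree of $G$, and count an adjacency test as one step. Forming $H$ takes $O(n\Delta^3)$ steps, by listing the paths with three edges. Step 3 takes $O(n\Delta^2)$ steps, by examining each edge once, when its second endpoint is colored. Each degree is dominated by a binomial variable of mean $2a\log n$, so $\Delta=O(\log n)$ w.h.p. by the Chernoff bound. This gives the running time in Theorem 2.

### 4.3 Analysis of Algorithm 1

We first show that the algorithm never errs, and then that it colors every vertex.

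**Lemma 7 (Common neighbors).** *Let $u,v$ be distinct nonadjacent vertices of the same cluster.*

*(i) Their common neighbors are pairwise adjacent.*

*(ii) If $a\ge2b$, they have no common neighbor in the other cluster.*

*Proof.* We have $d(u,v)>a$. For a common neighbor $p$, put $r_p=a$ if $p$ is in the cluster of $u$, and $r_p=b$ otherwise. As $p$ is within $r_p$ of both $u$ and $v$, its distance from their midpoint is less than $r_p-a/2$. If $a\ge2b$, this rules out $r_p=b$, which proves (ii).

Two common neighbors $p,q$ satisfy $d(p,q)<r_p+r_q-a$. The right side equals $b$ if they are in different clusters, and is at most $a$ if they are in the same cluster. This proves (i). ∎

**Lemma 8 (No errors).** *The coloring from Step 2 exists and agrees with the clusters, up to the names of the colors. If $a\ge2b$, Step 3 preserves this agreement.*

*Proof.* Opposite corners of an induced four-cycle are nonadjacent and have two nonadjacent common neighbors. By Lemma 7(i) they lie in different clusters. So every edge of $H$ joins $V_1$ to $V_2$, which proves the first claim.

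In Step 3, the vertices $q$ and $u$ lie in different clusters by induction. If $w$ were in the cluster of $q$, their common neighbor $u$ would contradict Lemma 7(ii). So $w$ is in the cluster of $u$. ∎

From now on we also require $\varepsilon\le b/2$.

**Lemma 9 (The seed).** *If (A) holds, Step 2 colors every vertex in $[0,2a]$.*

*Proof.* We check that $H$ satisfies the hypothesis of Lemma 5. Let $u\in V_1$ and $v\in V_2$ lie in $[0,3a]$, with $|d(u,v)-m|\le3\varepsilon$. By (A), choose $p\in V_1$ within $\varepsilon$ of $v$, and $q\in V_2$ within $\varepsilon$ of $u$.

The pairs $up$ and $vq$ lie within clusters and have length at most $m+4\varepsilon<a$. The pairs $pv$ and $qu$ have length at most $\varepsilon<b$. So all four are edges of $G$. The pairs $uv$ and $pq$ cross between clusters and have length at least $m-5\varepsilon>b$, so they are not edges. Thus $u,p,v,q$ is an induced four-cycle, and $uv$ is an edge of $H$. ∎

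*Proof of Theorem 2, part 1.* Take $\varepsilon$ small enough that $a-4\varepsilon>2+\varepsilon$, and assume (A) and (B). By Lemma 8 it suffices to show that every vertex gets a color.

Suppose not, and let $w$ be the uncolored vertex with the smallest location $x\in[0,L)$ when the algorithm stops. By Lemma 9 we have $x>2a$, so all vertices in $[x-2a,x)$ are colored. By symmetry assume $w\in V_1$.

Let $y$ range over the arc $(x-a+\varepsilon,\ x-3\varepsilon)$, whose length exceeds $2+\varepsilon$. By (B) with $J=[x-2a,x]$, some such $y$ satisfies

$$y\notin Z_1\qquad\text{and}\qquad y-b+2\varepsilon\notin Z_2 .$$

Choose $u\in V_1$ within $\varepsilon$ of $y$, and $q\in V_2$ within $\varepsilon$ of $y-b+2\varepsilon$. Then

$$d(q,u)\le b,\qquad x-a<X_u<x,\qquad x-2a<X_q<x-b .$$

So $q-u-w$ is an induced path. Both $q$ and $u$ are colored, and their colors differ by Lemma 8. Step 3 therefore applies to $w$, a contradiction. ∎

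### 4.4 Extension to $a<2b$

*Proof of Proposition 3.* Take $\varepsilon$ small enough that $\ell:=a-b-4\varepsilon>2+\varepsilon$, and assume (A) and (B). We show that $H$ is connected. Then Step 2 colors every vertex, correctly by Lemma 8, and Step 3 does nothing.

Otherwise, let $w$ be the vertex outside the component of $s$ with the smallest location $x$. By Lemma 9 we have $x>2a$. By symmetry assume $w\in V_1$.

As $y$ ranges over $(x-\ell,x)$, the three points $y$, $\;y-a+2\varepsilon$ and $y-b-3\varepsilon$ stay in $[x-2a,x]$. The first two range over disjoint arcs. By (B), there is therefore a $y$ for which the first two points avoid $Z_2$ and the third avoids $Z_1$. Choose $p\in V_2$, $u\in V_2$ and $q\in V_1$ within $\varepsilon$ of these three points, respectively. Since $a-b<b$,

$$d(w,p)\le b,\qquad d(p,u)\le a,\qquad d(u,q)\le b,\qquad d(q,w)\le a,$$

while $d(p,q)\ge b+\varepsilon$ and $d(w,u)\ge a-3\varepsilon>b$.

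Thus $w,p,u,q$ is an induced four-cycle, and $H$ joins $w$ to $u$. But $u$ lies in $[x-2a,x)$, and hence in the component of $s$. This is a contradiction. ∎
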